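# Expansion Two: The Computational Threshold for Factoring Invertible $\mathcal{MM}^*$ Matrices of General Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The class $\mathcal{MM}^*$ of products of two Monarch matrices contains many fast transforms, but a matrix in it can be applied quickly only once its factors are known. Dao et al. recover the factors when the matrix is invertible and the blocks of its middle factor have no zero entries. We determine what it costs to drop the second condition.

For every block size $b$, we factor any invertible $n\times n$ matrix in $\mathcal{MM}^*$ in polynomial time, with factors less than twice as large as the original ones ("expansion" below 2). Unless P = NP, no smaller constant works for all block sizes. For every $\varepsilon>0$, expansion $2-\varepsilon$ is NP-hard when the number $n/b$ of middle blocks is a sufficiently large constant, even for orthogonal matrices. The proof combines a submodular rank inequality with the recent hardness theorem for approximate graph coloring.

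At the standard block size $b=\sqrt n$, we prove that expansion $1.002$ is NP-hard. We also find exactly how many zeros can be tolerated there without expansion: for invertible matrices, $4\sqrt n-7$ zeros per block can be handled in polynomial time, and $4\sqrt n-6$ is NP-hard.

## 1 Introduction

To replace a dense matrix by a structured one, we need an algorithm that finds the structure. The Monarch matrices of Dao et al. [1] come with two such algorithms. One projects onto the Monarch class $\mathcal M$. The other factors a matrix in the larger class $\mathcal{MM}^*$, which contains convolutions and Toeplitz matrices.

Up to fixed permutations, a matrix in $\mathcal{MM}^*$ is a product of three block-diagonal matrices. The middle one has $m=n/b$ blocks of size $b\times b$. The factorization algorithm [1, Theorem 2 and Appendix D] requires that (1) the input is invertible and (2) no middle block has a zero entry. Condition (2) holds generically, but structured inputs often violate it. For example, every permutation matrix does.

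We ask how far the factorization theorem can be improved when only (1) is assumed. We measure the loss by the *expansion* parameter of the Monarch hierarchy [1, Appendix C]. Expansion $r/m$ means that the middle factor has $r$ blocks instead of $m$, and the parameter count grows by the same ratio.

**Upper bound.** Zeros let a middle block fall apart into pieces. Linear algebra recovers the pieces, but it does not reveal which of them belonged to the same block. Regrouping them is a graph coloring problem. We bypass this problem by polynomial interpolation, which packs all the pieces into $2m-1$ blocks.

**Lower bound.** The upper bound shows that a factorization need not come from a coloring. Hardness of coloring therefore does not transfer directly, and we must rule out all algebraic factorizations. Our main tool is a rank inequality that extracts a weak kind of coloring from any factorization with substantially fewer than $2m$ blocks.

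Our results, all for invertible inputs, are as follows.

- For **every block size**, $2m-1$ blocks can be found in polynomial time (Theorem 1).
- For **every fixed $m\ge3$**, finding fewer than $2m-\gamma(m)$ blocks is NP-hard, where $\gamma(m)<\min(m,\,4m^{0.631})$ (Theorem 2). Thus, unless P = NP, 2 is the best constant expansion that is valid for all block sizes.
- For **$b=\sqrt n$**, expansion $1.002$ is NP-hard (Theorem 3). We do not determine the optimal constant in this case.
- **Without expansion**, condition (2) can be relaxed to at most $4b-7$ zeros per block. One more zero makes the problem NP-hard, already for $b=\sqrt n$ (Theorem 4).

## 2 Related Work and Background

### 2.1 Related Work

**Structured factorization.** Expansion comes from the kaleidoscope hierarchy [2]. Products of two Monarch matrices with expansion have the same format as the BLAST matrices of Lee et al. [3], who fit them by preconditioned gradient descent. Yoshizawa [4] studies the geometry of the case of two block-diagonal factors. Le, Riccietti and Gribonval [5] prove that sparse factorization is NP-hard when the supports are part of the input, whereas our supports are fixed by the architecture. We know of no earlier hardness result for $\mathcal{MM}^*$ factorization, and of no algorithm with constant expansion for all invertible inputs.

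**Tensor rank.** Tensor rank is NP-hard to compute [6] and to approximate within a constant slightly above 1 [7]. Our problem allows a separate factor in every block row and block column. Our bounds make no claim about tensor rank.

**Sources of the techniques.** The first step of our algorithm is a special case of module decomposition, for which general algorithms are known [8]. The second is evaluation and interpolation in the style of Toom [9] and of Lagrange coded computing [10], with a different set of interpolation points for each block row and column. Our rank inequality has the shape of the Alder–Strassen bound [11] and was suggested by the splitting theorem of Lovitz and Petrov [12], although it uses neither. Gap amplification uses the sets-of-colors argument familiar from lexicographic products [13]. The gadget for Theorem 4 resembles those for three-dimensional contingency tables [14].

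### 2.2 Hardness of Coloring

Besides the NP-hardness of three-dimensional matching [15], we use two results.

**Fact A** (Fei, Minzer and Wang [16, Corollary 1.7]; also implied by [17]). *For every constant $c\ge3$, it is NP-hard to distinguish 3-colorable graphs from graphs that are not $c$-colorable.*

**Fact B** (Austrin, O'Donnell, Tan and Wright [18]). *For every $\delta<1/17$, it is NP-hard to distinguish 3-colorable edge-weighted graphs from those in which every 3-coloring leaves more than a $\delta$ fraction of the weight monochromatic.*

Fact A comes from 2026 preprints. Only Theorem 2 and its consequences depend on it.

## 3 Factorization with Expansion: Definition & Algorithm

### 3.1 Inner Dimension

Let $n=bm$ with $b,m\ge2$, and let $\mathbb F\in\{\mathbb Q,\mathbb R,\mathbb C\}$. We divide $\mathbf M\in\mathbb F^{n\times n}$ into $b^2$ blocks of size $m\times m$ by
$$\mathbf M_{ij}[k,k']=\mathbf M[(k-1)b+i,\ (k'-1)b+j],\qquad i,j\in[b].$$

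**Definition 3.1.** A *factorization of inner dimension $r$* consists of matrices $\mathbf A_i\in\mathbb F^{m\times r}$ and $\mathbf C_j\in\mathbb F^{r\times m}$ and diagonal matrices $\mathbf D_{ij}\in\mathbb F^{r\times r}$ such that
$$\mathbf M_{ij}=\mathbf A_i\mathbf D_{ij}\mathbf C_j\qquad\text{for all } i,j\in[b].$$
Its *middle blocks* are the $b\times b$ matrices $\mathbf R_t[i,j]=\mathbf D_{ij}[t,t]$ for $t\in[r]$. Its *expansion* is $r/m$. We write $\rho(\mathbf M)$ for the least inner dimension over $\mathbb C$.

Such a factorization has $r(2n+b^2)$ parameters. The case $r=m$ is the block description of $\mathcal{MM}^{*(b,n)}$ in [1, Appendix D]. For $r\ge m$, the definition says that $\mathbf M$ is the upper left corner of a matrix in $\mathcal{MM}^{*(b,br)}$. That is, $\mathbf M\in(\mathcal{MM}^{*(b,n)})^1_{r/m}$.

If $\mathbf M$ is invertible, every $\mathbf A_i$ and $\mathbf C_j$ has rank $m$, so $\rho(\mathbf M)\ge m$.

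**Model of computation.** Over $\mathbb Q$, running time means bit complexity. Over $\mathbb R$ and $\mathbb C$, we count arithmetic operations and exact eigenvalue computations. Our hardness results use rational inputs and exclude even complex factors.

### 3.2 Atoms and Schedules

An *atom* $e$ consists of nonempty sets $I_e,J_e\subseteq[b]$ and an invertible matrix $\mathbf G_e$ with rows indexed by $I_e$ and columns indexed by $J_e$. We set $\mathbf G_e[i,j]=0$ outside $I_e\times J_e$. The atom is *connected* if the nonzero entries of $\mathbf G_e$ form a connected bipartite graph on $I_e\sqcup J_e$.

A family $\mathcal A$ of atoms, with repetitions allowed, is *$m$-regular* if every row index lies in exactly $m$ of the sets $I_e$ and every column index lies in exactly $m$ of the sets $J_e$. Label the standard basis of $\mathbb F^m$ as $\mathbf u_{i,e}$ by the atoms through row $i$, and as $\mathbf v_{j,e}$ by the atoms through column $j$. Define
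$$\mathbf M(\mathcal A)_{ij}=\sum_{e:\ i\in I_e,\ j\in J_e}\mathbf G_e[i,j]\ \mathbf u_{i,e}\mathbf v_{j,e}^\top .\tag{1}$$
This matrix is $\mathrm{diag}(\mathbf G_e:e\in\mathcal A)$ with rows and columns permuted. It is invertible, and it is orthogonal if every $\mathbf G_e$ is.

A *schedule* assigns each atom a *slot* in $[m]$ so that atoms sharing a row index or a column index get different slots.

**Lemma 3.2.** *Let $\mathcal A$ be $m$-regular.*

1. *A schedule gives a factorization of $\mathbf M(\mathcal A)$ of inner dimension $m$ in which all $\mathbf A_i,\mathbf C_j$ are permutation matrices and $\mathbf R_t$ is the sum of the $\mathbf G_e$ in slot $t$.*
2. *If all atoms are connected and $\rho(\mathbf M(\mathcal A))=m$, then $\mathcal A$ has a schedule.*

### 3.3 Factorization with Expansion Below 2

**Theorem 1.** *Let $n=bm$. Given an invertible $\mathbf M$ that has a factorization of inner dimension $m$ over $\mathbb F$, Algorithm 1 finds one of inner dimension $2m-1$ over $\mathbb F$ in deterministic polynomial time.*

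The algorithm places every atom at its own point of a line. A row or column meets only $m$ atoms, so its data can be stored in a polynomial of degree less than $m$. The product of a row polynomial and a column polynomial is determined by its values at $2m-1$ fixed points. These points serve as the middle blocks.

> **Algorithm 1: Factorization by interpolation**
>
> **Require:** An invertible $\mathbf M\in\mathcal{MM}^{*(b,n)}$.
>
> 1. Find an $m$-regular family $\mathcal A$ of connected atoms and invertible $\mathbf X_i,\mathbf Y_j$ with $\mathbf M_{ij}=\mathbf X_i\mathbf M(\mathcal A)_{ij}\mathbf Y_j$ (Lemma A.2).
> 2. Number the atoms by distinct integers $\theta_e\in[n]$.
> 3. For $i\in I_e$, let $p_{i,e}$ be the polynomial of degree less than $m$ that is 1 at $\theta_e$ and 0 at the points of the other atoms through row $i$. Define $q_{j,e}$ in the same way for columns.
> 4. Let $\ell_1,\dots,\ell_{2m-1}$ be the Lagrange basis for the points $1,\dots,2m-1$.
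> 5. Return the factors given, for $t\in[2m-1]$, by
> $$\mathbf A_i[:,t]=\mathbf X_i\sum_{e:\,i\in I_e} p_{i,e}(t)\,\mathbf u_{i,e},\qquad \mathbf C_j[t,:]=\sum_{e:\,j\in J_e} q_{j,e}(t)\,\mathbf v_{j,e}^\top\mathbf Y_j,$$
> $$\mathbf D_{ij}[t,t]=\sum_{e}\mathbf G_e[i,j]\,\ell_t(\theta_e).$$

Steps 2–5 work for every $m$-regular family, whether or not it has a schedule. At that level of generality they cannot be improved by even one block.

**Proposition 3.3.** *Every $m$-regular family satisfies $\rho(\mathbf M(\mathcal A))\le2m-1$. For every $m\ge2$, equality holds for some $b$ and some family of rational orthogonal atoms.*

Full proofs of all statements are in Appendix A.

## 4 Limits of Monarch Factorization

### 4.1 Expansion 2 Is Optimal

Write $m=\sum_k d_k3^k$ in base 3, and put $\gamma(m)=\sum_k d_k2^k$. Then $\gamma(m)<4m^{\log_32}$, and $\gamma(m)<m$ for $m\ge3$.

**Theorem 2.** *Fix $m\ge3$. Given $b$ and a rational orthogonal matrix $\mathbf M$ of size $n=bm$, it is NP-hard to distinguish between the following cases.*

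- *Yes: $\mathbf M$ has a rational factorization of inner dimension $m$ in which all $\mathbf A_i,\mathbf C_j$ are permutation matrices.*
- *No: $\rho(\mathbf M)\ge2m-\gamma(m)$.*

A proposed rational factorization can be checked by multiplication. So for every $\varepsilon>0$ and every sufficiently large fixed $m$, it is NP-hard to factor an orthogonal matrix in $\mathcal{MM}^{*(b,n)}$ with expansion at most $2-\varepsilon$.

The proof has three steps. The first shows that a factorization must be large if one block column interacts with many block rows that look alike. For $\mathbf A\in\mathbb C^{m\times r}$ with columns $\mathbf a_t$ and a vector $\mathbf u\ne0$, the *profile* of $(\mathbf A,\mathbf u)$ is the pair of functions on subsets $T\subseteq[r]$ given by
$$f(T)=\dim\mathrm{span}\{\mathbf a_t:t\in T\},\qquad f'(T)=\dim\mathrm{span}\big(\{\mathbf u\}\cup\{\mathbf a_t:t\in T\}\big).$$

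**Lemma 4.1 (rank inequality).** *Let $\mathbf C\in\mathbb C^{r\times m}$, and let $\mathbf v_1,\dots,\mathbf v_m$ be a basis of $\mathbb C^m$. For each $\alpha\in[m]$, suppose that*
$$\mathbf A^{\alpha}\mathbf D^{\alpha}\mathbf C=\mathbf u_\alpha\mathbf v_\alpha^\top,$$
*where $\mathbf A^\alpha\in\mathbb C^{m\times r}$ has rank $m$, $\mathbf D^\alpha$ is diagonal and $\mathbf u_\alpha\ne0$. If the profiles of the pairs $(\mathbf A^\alpha,\mathbf u_\alpha)$ all have the same first function and take at most $\gamma$ distinct values, then $r\ge2m-\gamma$.*

For fixed $m$ and $r$ there are finitely many profiles, however complicated the entries of the factors are. The second step uses sets of profiles as colors. Call an $m$-uniform hypergraph *rainbow* if its points can be colored with $m$ colors so that every hyperedge receives all of them.

**Lemma 4.2 (encoding).** *For each fixed $m\ge2$, there are a constant $N$ and a polynomial-time map from nonempty $m$-uniform hypergraphs $\mathcal H$ to $m$-regular families $\mathcal A$ of rational orthogonal atoms with the following properties.*

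1. *If $\mathcal H$ is rainbow, then $\mathcal A$ has a schedule.*
2. *The points of $\mathcal H$ have an $N$-coloring in which every hyperedge receives at least $2m-\rho(\mathbf M(\mathcal A))$ colors.*

The coloring in part 2 may give a hyperedge only a small fraction of $m$ colors. The third step makes even such a weak coloring impossible.

**Lemma 4.3 (amplification).** *For each fixed $m$, there is a polynomial-time map from graphs $\Gamma$ with at least one edge to nonempty $m$-uniform hypergraphs $\mathcal H$ with the following properties.*

1. *If $\Gamma$ is 3-colorable, then $\mathcal H$ is rainbow.*
2. *If $\Gamma$ is not $2^N$-colorable, then under every $N$-coloring of the points, some hyperedge receives at most $\gamma(m)$ colors.*

### 4.2 The Standard Block Size

The size of the encoding grows very quickly with $m$, so it does not reach $b=m=\sqrt n$. There we use a different argument, which gives a smaller gap. When $r$ is close to $m$, the supports of the matrices $\mathbf D_{ij}$ behave almost like those of a schedule.

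**Theorem 3.** *Let $b=m=\sqrt n$. Given a rational orthogonal $\mathbf M$, it is NP-hard to distinguish the case that $\mathbf M$ has a rational factorization of inner dimension $m$ from the case $\rho(\mathbf M)>1.002\,m$.*

### 4.3 How Many Zeros Can Be Allowed

An invertible $b\times b$ block needs $4b-6$ zeros to break into three pieces. Blocks with at most two pieces can be reassembled by pairing complementary supports. Three pieces are enough to encode a binary choice.

**Theorem 4.**

1. *Let $n=bm$. Suppose an invertible $\mathbf M$ has a factorization of inner dimension $m$ over $\mathbb F$ in which every middle block has at most $4b-7$ zeros. Then a factorization of inner dimension $m$ can be found in polynomial time.*
2. *Let $b=m=\sqrt n$. Given a rational orthogonal $\mathbf M$, it is NP-hard to distinguish the case $\rho(\mathbf M)>m$ from the case that $\mathbf M$ has a rational factorization of inner dimension $m$ with at most $4b-6$ zeros in every middle block.*

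### 4.4 Projection onto $\mathcal{MM}^*$

On a yes instance, any projection algorithm with a multiplicative error guarantee must return an exact factorization. Theorems 2 and 3 therefore show that the optimal projection onto $\mathcal M$ [1, Theorem 1] has no analogue one level higher.

**Corollary 4.4.** *Unless P = NP, no polynomial-time algorithm takes a rational $\mathbf M$ and outputs rational factors of a matrix $\mathbf M'$ with*
$$\|\mathbf M-\mathbf M'\|_F\le\lambda(n)\inf_{\mathbf X\in\mathcal{MM}^{*(b,n)}}\|\mathbf M-\mathbf X\|_F$$
*for any finite $\lambda(n)$. For fixed $m\ge3$, this holds even if any inner dimension below $2m-\gamma(m)$ is allowed. For $b=\sqrt n$, it holds even if inner dimension up to $1.002\,m$ is allowed.*

## 5 Conclusion

The no-zeros condition in Monarch factorization can be removed by doubling the inner dimension. Over general block sizes, no smaller constant suffices unless P = NP.

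Several questions remain open. For $b=\sqrt n$, the best polynomial-time expansion lies between $1.002$ and $2$, assuming P ≠ NP. Our algorithm needs invertibility, and we claim neither numerical stability nor the $O(n^3/b)$ running time of [1]. Our lower bounds concern exact factorization and multiplicative error, so they leave additive-error approximation open.

## References

[1] T. Dao, B. Chen, N. Sohoni, A. Desai, M. Poli, J. Grogan, A. Liu, A. Rao, A. Rudra, C. Ré. Monarch: Expressive structured matrices for efficient and accurate training. ICML 2022. arXiv:2204.00595.

[2] T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. ICLR 2020.

[3] C. Lee, S. M. Kwon, Q. Qu, H.-S. Kim. BLAST: Block-level adaptive structured matrices for efficient deep neural network inference. NeurIPS 2024.

[4] S. Yoshizawa. The geometry of Monarch matrix approximation. arXiv:2610.02226, 2026.

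[5] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. SIAM J. Matrix Anal. Appl., 2023.

[6] J. Håstad. Tensor rank is NP-complete. J. Algorithms, 1990.

[7] J. Swernofsky. Tensor rank is hard to approximate. APPROX 2018.

[8] A. Chistov, G. Ivanyos, M. Karpinski. Polynomial time algorithms for modules over finite dimensional algebras. ISSAC 1997.

[9] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. Soviet Math. Doklady, 1963.

[10] Q. Yu et al. Lagrange coded computing: Optimal design for resiliency, security, and privacy. AISTATS 2019.

[11] A. Alder, V. Strassen. On the algorithmic complexity of associative algebras. Theoret. Comput. Sci., 1981.

[12] B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.

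[13] D. Geller, S. Stahl. The chromatic number and other functions of the lexicographic product. J. Combin. Theory Ser. B, 1975.

[14] R. Irving, M. Jerrum. Three-dimensional statistical data security problems. SIAM J. Comput., 1994.

[15] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[16] Y. Fei, D. Minzer, S. Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.

[17] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

[18] P. Austrin, R. O'Donnell, L.-Y. Tan, J. Wright. New NP-hardness results for 3-coloring and 2-to-1 label cover. ACM Trans. Comput. Theory, 2014.

[19] I. Assem, D. Simson, A. Skowroński. *Elements of the Representation Theory of Associative Algebras*, Vol. 1. Cambridge University Press, 2006.

[20] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.

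## A Theory

### A.1 Notation and Standard Facts

The *support* of a diagonal matrix is the set of positions of its nonzero diagonal entries. We use Sylvester's inequality in the following form. If all $d_t\neq0$, then
$$\sum_{t\in T}d_t\,\mathbf x_t\otimes\mathbf y_t=0\quad\Longrightarrow\quad\mathrm{rank}\{\mathbf x_t\}_{t\in T}+\mathrm{rank}\{\mathbf y_t\}_{t\in T}\le|T|.\tag{2}$$

Let $\mathbf H_k=\mathbf I_k-\frac2k\mathbf 1\mathbf 1^\top$. This matrix is rational and orthogonal. Its off-diagonal entries are nonzero, and for $k\ge3$ so are its diagonal entries. A *unit atom at $(i,j)$* has $I_e=\{i\}$, $J_e=\{j\}$ and $\mathbf G_e=(1)$.

A *representation* is a family of linear maps $W_j\to U_i$, for $i,j\in[b]$, between finite-dimensional spaces. In other words, it is a representation of the complete bipartite quiver. A morphism consists of a linear map on each $U_i$ and each $W_j$, commuting with the given maps.

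The blocks of $\mathbf M$ form a representation in which every space is $\mathbb F^m$. An atom is a representation whose spaces have dimension 0 or 1, and (1) is a direct sum of atoms. The only endomorphisms of a connected atom are scalars, so it is indecomposable. By the Krull–Schmidt theorem [19], the indecomposable summands of a representation are unique up to isomorphism and order.

### A.2 Atoms and Schedules

**Lemma A.1.** *Suppose an invertible $\mathbf M$ has a factorization of inner dimension $m$. Then the connected components of its middle blocks are connected atoms, and $\mathbf M$ is isomorphic to their direct sum.*

*Proof.* All three block-diagonal factors are square, so every $\mathbf A_i$, $\mathbf C_j$ and $\mathbf R_t$ is invertible. Hence $(\mathbf M_{ij})$ is isomorphic to $(\mathbf D_{ij})$, which is the direct sum of the atoms $\mathbf R_1,\dots,\mathbf R_m$. Split each $\mathbf R_t$ along the components of its bipartite graph of nonzero entries. Each component is square and invertible because $\mathbf R_t$ is invertible. ∎

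*Proof of Lemma 3.2.* (1) By regularity, slot $t$ contains exactly one atom $e$ through row $i$ and exactly one atom $e'$ through column $j$. Take $\mathbf u_{i,e}$ as column $t$ of $\mathbf A_i$, and $\mathbf v_{j,e'}^\top$ as row $t$ of $\mathbf C_j$. The entry $\mathbf R_t[i,j]$ equals $\mathbf G_e[i,j]$ if $e=e'$ and is 0 otherwise. Summing over $t$ gives equation (1).

(2) Apply Lemma A.1 and Krull–Schmidt over $\mathbb C$. They give a bijection between $\mathcal A$ and the components of the middle blocks that preserves the pairs $(I_e,J_e)$. Assign to each atom the index $t$ of the block containing its partner. This is a schedule. ∎

### A.3 The Factorization Algorithm

We include a direct proof of the special case of module decomposition that we need.

**Lemma A.2.** *If $\mathbf M$ is isomorphic over $\mathbb F$ to a direct sum of connected atoms, then such a sum and an isomorphism can be found in deterministic polynomial time.*

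*Proof.* Write $\mathbf M\cong\bigoplus_cS_c^{\oplus k_c}$, where the $S_c$ are pairwise nonisomorphic connected atoms. There are at most $n$ classes $c$. Let $\mathcal E$ be the endomorphism algebra of $\mathbf M$, acting on the sum of all $2b$ spaces, and let $\mathcal J$ be its radical.

We use two standard facts [8, 19]. First, $\mathcal E/\mathcal J\cong\prod_c\mathbb F^{k_c\times k_c}$, where the quotient map takes the diagonal components in $\mathrm{End}(S_c^{\oplus k_c})$. Second, in characteristic zero,
$$\mathcal J=\{x\in\mathcal E:\mathrm{tr}(xy)=0\text{ for all }y\in\mathcal E\}.$$
Solving linear systems therefore gives bases of $\mathcal E$, of $\mathcal J$, and of
$$\mathcal Z=\{z\in\mathcal E:zx-xz\in\mathcal J\text{ for all }x\in\mathcal E\}.$$

*Separating the classes.* The image of $z\in\mathcal Z$ in $\mathcal E/\mathcal J$ has the form $(\zeta_c(z)\mathbf I)_c$. The $\zeta_c$ are distinct linear functionals on $\mathcal Z$, because $\mathcal Z$ maps onto the center of $\mathcal E/\mathcal J$. Let $z_0\in\mathcal E$ act as the scalar $\zeta_c(z)$ on $S_c^{\oplus k_c}$. Then $z-z_0\in\mathcal J$. Thus $\prod_c(z-\zeta_c(z))$ is nilpotent, and every eigenvalue of $z$ is one of the numbers $\zeta_c(z)\in\mathbb F$.

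Let $\pi$ and $\pi_0$ be the spectral projections of $z$ and $z_0$ for a value $\zeta$. One polynomial gives both, so $\pi-\pi_0\in\mathcal J$. The element $w=\pi\pi_0+(1-\pi)(1-\pi_0)$ lies in $1+\mathcal J$, so it is invertible, and it satisfies $w\pi_0=\pi w$. Hence the generalized $\zeta$-eigenspace of $z$ is a direct summand isomorphic to $\bigoplus_{c:\,\zeta_c(z)=\zeta}S_c^{\oplus k_c}$.

Take a basis $z_1,\dots,z_d$ of $\mathcal Z$, and try $z=\sum_k\lambda^kz_k$ for $\lambda=1,\dots,dn^2+1$. Two distinct functionals agree for at most $d$ of these values, so some choice separates all the classes. Select a choice with the largest number of distinct eigenvalues and compute its generalized eigenspaces.

*Splitting a class.* Each of these summands is isomorphic to $S\otimes\mathbb F^k$ for a connected atom $S$. Its nonzero maps are invertible and form a connected graph. Choose a basis in one nonzero space and transport it along a spanning tree, using the maps and their inverses. In $S\otimes\mathbb F^k$ every map is a multiple of the identity, so the transported bases are scalar multiples of a single basis. All maps are therefore scalar matrices in these bases. This splits the summand into $k$ connected atoms.

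Over $\mathbb Q$, the procedure consists of a bounded number of stages of linear algebra, rational root finding [20], and products of at most $2b$ matrices. Each stage has polynomial bit complexity. ∎

*Proof of Theorem 1.* Lemmas A.1 and A.2 justify Step 1. The resulting family is $m$-regular because every space has dimension $m$. To verify Steps 2–5, we may assume $\mathbf X_i=\mathbf Y_j=\mathbf I$.

The polynomial $p_{i,e}q_{j,e'}$ has degree at most $2m-2$. So the coefficient of $\mathbf u_{i,e}\mathbf v_{j,e'}^\top$ in $\mathbf A_i\mathbf D_{ij}\mathbf C_j$ is
$$\sum_{g\in\mathcal A}\mathbf G_g[i,j]\sum_{t=1}^{2m-1}p_{i,e}(t)\,q_{j,e'}(t)\,\ell_t(\theta_g)=\sum_{g\in\mathcal A}\mathbf G_g[i,j]\,p_{i,e}(\theta_g)\,q_{j,e'}(\theta_g).$$
Only atoms $g$ through both row $i$ and column $j$ contribute. For these, the product of the last two factors is 1 if $g=e=e'$ and 0 otherwise. This agrees with equation (1). ∎

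The computation applies to every $m$-regular family, so it also proves the upper bound in Proposition 3.3.

### A.4 Optimality of Expansion 2

*Proof of Lemma 4.1.* Let $\mathbf c_t$ be the rows of $\mathbf C$, and let $g(T)$ be the rank of those indexed by $T$. With $f$ the common first function, put
$$h(T)=f(T)+g(T)-|T|,\qquad h_{\min}=\min_{T\subseteq[r]}h(T).$$
The function $h$ is submodular, and $h(\emptyset)=0$.

Consider one of the profiles $(f,f')$ that occur. Put $h'(T)=f'(T)+g(T)-|T|$, and let $Y'$ be an inclusion-maximal minimizer of $h'$. Since $h\le h'\le h+1$, we have
$$h(Y')\le h_{\min}+1.\tag{3}$$

We claim that $Y'$ contains the support of $\mathbf D^\alpha$ for every $\alpha$ with this profile. Let $T$ be the part of that support outside $Y'$. Write the hypothesis as
$$\sum_td^\alpha_t\,\mathbf a^\alpha_t\otimes\mathbf c_t=\mathbf u_\alpha\otimes\mathbf v_\alpha .$$
Quotient the first tensor factor by the span of $\mathbf u_\alpha$ and $\{\mathbf a^\alpha_t:t\in Y'\}$. Quotient the second by the span of $\{\mathbf c_t:t\in Y'\}$. The right side vanishes, and so do all terms outside $T$. By (2),
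$$\big(f'(Y'\cup T)-f'(Y')\big)+\big(g(Y'\cup T)-g(Y')\big)\le|T|.$$
This says $h'(Y'\cup T)\le h'(Y')$. Maximality forces $T=\emptyset$, which proves the claim. Since $\mathbf u_\alpha\ne0$, it follows that $\mathbf v_\alpha\in\mathrm{span}\{\mathbf c_t:t\in Y'\}$.

Let $Y$ be the union of the at most $\gamma$ sets $Y'$. The rows indexed by $Y$ span every $\mathbf v_\alpha$, so $g(Y)=m$. For any set $S$, submodularity and (3) give
$$h(S\cup Y')\le h(S)+h(Y')-h(S\cap Y')\le h(S)+1.$$
Adding the sets $Y'$ one at a time, starting from $\emptyset$, yields $h(Y)\le\gamma$. Finally,
$$m=f([r])\le f(Y)+r-|Y|=h(Y)-m+r\le\gamma-m+r.\qquad∎$$

*Proof of Lemma 4.2.* Put $L=2^{2^{3m}}$ and $N=2^L$. There are at most $L$ matroids on any given ground set of size at most $3m$.

*Construction.* The index set $[b]$ consists of two kinds of nodes.

- A *source* is a pair $s=(K,q)$, where $K$ is a hyperedge and $q\in[mL]$. We write $K_s=K$.
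- A *target* is a pair $(K,\beta)$, where $K$ is a hyperedge and $\beta$ is an injective map from $K$ to the sources with $\alpha\in K_{\beta(\alpha)}$ for every $\alpha\in K$.

For each source $s$ and each $\alpha\in K_s$, create an atom $e=e(s,\alpha)$ with
$$I_e=J_e=\{s\}\cup\{(K,\beta):\alpha\in K,\ \beta(\alpha)=s\},\qquad\mathbf G_e=\mathbf H_{|I_e|}.$$
A source $s$ lies in exactly the atoms $e(s,\alpha)$ with $\alpha\in K_s$. A target $(K,\beta)$ lies in exactly the atoms $e(\beta(\alpha),\alpha)$ with $\alpha\in K$. So the family is $m$-regular. If $\mathcal H$ has $\eta$ hyperedges, then $b\le mL\eta+\eta(mL\eta)^m$, which is polynomial for fixed $m$.

*Part 1.* Give $e(s,\alpha)$ the color of $\alpha$ as its slot. The atoms through any node correspond to the points of one hyperedge, so this is a schedule.

*Part 2.* Let $\mathbf M=\mathbf M(\mathcal A)$, and fix a factorization of inner dimension $r=\rho(\mathbf M)$. By Section A.3, $r\le2m-1$. Let $\pi(s,\alpha)$ be the profile of $(\mathbf A_s,\mathbf u_{s,e(s,\alpha)})$. A profile is the rank function of a matroid on $r+1$ elements, so there are at most $L$ profiles. Color each point $\alpha$ by the set
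$$\mathrm{col}(\alpha)=\{\pi:\ \pi=\pi(s,\alpha)\text{ for at least }m\text{ sources }s\text{ with }\alpha\in K_s\}.$$
This uses at most $N$ colors. Suppose a hyperedge $K$ receives $\gamma$ of them. We show that $r\ge2m-\gamma$.

Each of the $mL$ sources $s=(K,q)$ defines a matroid on $[r]\sqcup K$, represented by the columns of $\mathbf A_s$ and the vectors $\mathbf u_{s,e(s,\alpha)}$. At least $m$ of these sources define the same matroid. That matroid supplies profiles $\pi_\alpha\in\mathrm{col}(\alpha)$ for all $\alpha\in K$, and they have a common first function.

Choose one representative point for each color on $K$. For $\alpha\in K$ with representative $\alpha_0$, put $\pi^*_\alpha=\pi_{\alpha_0}$. Since $\mathrm{col}(\alpha)=\mathrm{col}(\alpha_0)$, at least $m$ sources $s$ satisfy $\alpha\in K_s$ and $\pi(s,\alpha)=\pi^*_\alpha$. As $|K|=m$, we can greedily choose such a source $\beta(\alpha)$ for every $\alpha\in K$, with all choices distinct. Then $j=(K,\beta)$ is a target.

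By injectivity of $\beta$, the only atom containing both $s=\beta(\alpha)$ and $j$ is $e=e(s,\alpha)$. Hence
$$\mathbf A_s\mathbf D_{sj}\mathbf C_j=\mathbf M_{sj}=-\frac{2}{|I_e|}\,\mathbf u_{s,e}\mathbf v_{j,e}^\top .$$
As $\alpha$ ranges over $K$, the vectors $\mathbf v_{j,e}$ range over a basis. Each $\mathbf A_s$ has rank $m$ because $\mathbf M$ is invertible. The profiles $\pi^*_\alpha$ have a common first function and take at most $\gamma$ values, and nonzero scalars do not affect them. Lemma 4.1 gives $r\ge2m-\gamma$. ∎

*Proof of Lemma 4.3.* Let $\Gamma=(V,E)$. We first define $3^k$-uniform hypergraphs $\mathcal H_k$ on point sets $X_k$. The hypergraph $\mathcal H_0$ has one point and one hyperedge. For $k\ge1$, put $X_k=(V\sqcup E)\times X_{k-1}$ and take all hyperedges
$$(\{x\}\times K_1)\cup(\{y\}\times K_2)\cup(\{xy\}\times K_3),\qquad xy\in E,\quad K_1,K_2,K_3\in\mathcal H_{k-1}.$$
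For fixed $k$, this hypergraph has polynomial size.

Suppose $\Gamma$ has a proper 3-coloring. Extend it to $E$ by giving each edge the color missing from its endpoints. Color $(z,\alpha)\in X_k$ by the pair consisting of the color of $z$ and the color of $\alpha$ in $\mathcal H_{k-1}$. By induction, $\mathcal H_k$ is rainbow.

Suppose instead that $\Gamma$ is not $2^N$-colorable. We show by induction that every $N$-coloring of $X_k$ gives some hyperedge at most $2^k$ colors. The case $k=0$ is immediate. For $k\ge1$ and each $z\in V\sqcup E$, the inductive hypothesis gives $K_z\in\mathcal H_{k-1}$ such that the set $S_z$ of colors on $\{z\}\times K_z$ has size at most $2^{k-1}$. The map $x\mapsto S_x$ takes at most $2^N$ values, so $S_x=S_y$ for some edge $xy$. The hyperedge built from $K_x$, $K_y$ and $K_{xy}$ has color set $S_x\cup S_{xy}$, which has size at most $2^k$.

For $m=\sum_kd_k3^k$, take $d_k$ copies of each $\mathcal H_k$, all on disjoint point sets. A hyperedge of $\mathcal H$ is a union of one hyperedge from each copy. Using disjoint palettes on the copies proves part 1. Choosing a hyperedge with few colors in each copy proves part 2. ∎

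*Proof of Theorem 2.* Take $N$ from Lemma 4.2, and apply Fact A with $c=2^N$. Given $\Gamma$, construct $\mathcal H$ by Lemma 4.3 and $\mathcal A$ by Lemma 4.2. Output the rational orthogonal matrix $\mathbf M=\mathbf M(\mathcal A)$.

If $\Gamma$ is 3-colorable, then $\mathcal A$ has a schedule, and Lemma 3.2 gives the required factorization. If $\Gamma$ is not $2^N$-colorable, consider the coloring from part 2 of Lemma 4.2. Every hyperedge receives at least $2m-\rho(\mathbf M)$ colors, and by Lemma 4.3 some hyperedge receives at most $\gamma(m)$. Hence $\rho(\mathbf M)\ge2m-\gamma(m)$. ∎

*Proof of Proposition 3.3.* The upper bound was proved in Section A.3. For equality, apply Lemma 4.2 to the complete $m$-uniform hypergraph on $(m-1)N+1$ points. Every $N$-coloring has a monochromatic hyperedge, so $2m-\rho(\mathbf M(\mathcal A))\le1$. ∎

### A.5 A Gap at the Standard Block Size

**Lemma A.3.** *Let $\mathbf A\in\mathbb C^{m\times r}$ and $\mathbf C,\mathbf C'\in\mathbb C^{r\times m}$ have rank $m$, and put $\nu=r-m$. Let $\mathbf D,\mathbf D'$ be diagonal with supports $T,T'$. Let $U,U'$ be the column spaces of $\mathbf{ADC}$ and $\mathbf A\mathbf D'\mathbf C'$.*

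1. *If $U\cap U'=0$, then $|T\cap T'|\le3\nu$.*
2. *If $U=U'$, then $|T\setminus T'|\le3\nu$.*

*Proof.* Any set $S$ of columns of $\mathbf A$, or of rows of $\mathbf C$ or $\mathbf C'$, has rank at least $|S|-\nu$. Applying (2) modulo $U$ therefore shows that the columns of $\mathbf A$ indexed by $T$ have rank at most $\nu$ modulo $U$. The same holds for $T'$ and $U'$.

In case 1, the map $\mathbb C^m\to\mathbb C^m/U\oplus\mathbb C^m/U'$ is injective. So the columns indexed by $T\cap T'$ have rank at most $2\nu$, and there are at most $3\nu$ of them.

In case 2, the columns indexed by $T\cup T'$ have rank at most $\dim U+2\nu$. Hence $|T\cup T'|\le\dim U+3\nu$, while $|T'|\ge\dim U$. ∎

*Proof of Theorem 3.* Apply Fact B with $\delta=29/501<1/17$. We may assume that $\Gamma=(V,E)$ has no isolated vertices.

*Construction.* Put $\mu=|V|+3|E|$ and $b=m=3\mu$. Identify $V\sqcup(E\times\mathbb Z_3)$ with a subset of $[b]$. For each $(x,k)\in V\times\mathbb Z_3$, create a *bundle* of $\mu$ identical atoms with
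$$I_e=J_e=\{x\}\cup\{(xy,k):xy\in E\},\qquad\mathbf G_e=\mathbf H_{|I_e|}.$$
Every index now lies in $3\mu$, $2\mu$ or $0$ atoms. Add unit atoms at positions $(i,i)$ to make the family $m$-regular, and let $\mathbf M$ be its matrix.

*Yes case.* Let $\kappa:V\to\mathbb Z_3$ be a proper coloring. Divide the slots into three groups of size $\mu$, and place the atoms of bundle $(x,k)$ in the slots of group $\kappa(x)+k$, one per slot. Place the unit atoms in the slots that remain free at their indices. This is a schedule, so Lemma 3.2 applies.

*No case.* Consider any factorization, with inner dimension $r=m+\nu$. For an edge $xy$ and $k\in\mathbb Z_3$, let $T(x,y,k)$ be the support of $\mathbf D_{x,(xy,k)}$.

Only bundle $(x,k)$ contributes to the block $\mathbf M_{x,(xy,k)}$. Its column space is therefore a coordinate subspace $U_{x,k}$ that does not depend on $y$, and $\bigoplus_kU_{x,k}=\mathbb C^m$. The row spaces of $\mathbf M_{x,(xy,k)}$ and $\mathbf M_{y,(xy,k)}$ meet trivially, because they come from different bundles.

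Fix a neighbor $y_x$ of each vertex $x$, and put $T(x,k)=T(x,y_x,k)$. Part 2 of Lemma A.3 and the transpose of part 1 give
$$|T(x,k)\setminus T(x,y,k)|\le3\nu,\qquad|T(x,y,k)\cap T(y,x,k)|\le3\nu .$$
Thus $|T(x,k)\cap T(y,k)|\le9\nu$ for every edge $xy$ and every $k$. Moreover, the columns of $\mathbf A_x$ indexed by $\bigcup_kT(x,k)$ span $\mathbb C^m$, so this union misses at most $\nu$ elements of $[r]$.

For each $t\in[r]$, define a 3-coloring by giving $x$ some color $k$ with $t\in T(x,k)$, or an arbitrary color if there is none. Each edge is monochromatic for at most $2\nu+3\cdot9\nu=29\nu$ values of $t$. So one of these colorings leaves at most a $29\nu/r$ fraction of the weight monochromatic. If $r\le1.002\,m$, then $\nu/r\le1/501$, and this fraction is at most $\delta$. That is impossible in the no case. ∎

### A.6 The Threshold for Zeros

*Proof of Theorem 4, part 1.* The components of an invertible $b\times b$ matrix are square. If there are at least three, the matrix has at most $(b-2)^2+2$ nonzero entries, and hence at least $4b-6$ zeros. So every middle block of the promised factorization has at most two components.

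Compute the atoms by Lemma A.2. By Lemma A.1 and Krull–Schmidt, their supports $(I_e,J_e)$ form the same multiset as the supports of those components. Each support other than $([b],[b])$ therefore occurs exactly as often as its complement.

Give each atom of full support its own slot. Pair the remaining atoms with atoms of complementary support, and give each pair a slot. By regularity, this uses exactly $m$ slots. Apply Lemma 3.2 and absorb $\mathbf X_i,\mathbf Y_j$ into the outer factors. ∎

*Proof of Theorem 4, part 2.* We reduce from three-dimensional matching. An instance has disjoint sets $X_c$ of size $q\ge1$, for $c\in\mathbb Z_3$, and a set of triples $\mathcal T\subseteq X_0\times X_1\times X_2$. The question is whether some subset of $\mathcal T$ covers every element exactly once. We may assume that each element $v$ lies in $d_v\ge1$ triples.

*Construction.* Put $b=m=3|\mathcal T|+3q\ge6$. Identify the elements and triples with distinct row indices, and identify $\mathbb Z_3$ with three column indices. Create the following atoms.

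- For each $\tau\in\mathcal T$ and $c\in\mathbb Z_3$, with $v$ the element of $\tau$ in $X_c$: a *large* atom $B(\tau,c)$ with rows $[b]\setminus\{\tau,v\}$, columns $[b]\setminus\{c,c+1\}$, and matrix $\mathbf H_{b-2}$.
- Another $3q$ large atoms with full support and matrix $\mathbf H_b$.
- One unit atom at $(\tau,c)$ for each $\tau\in\mathcal T$ and $c\in\mathbb Z_3$.
- For each $c$ and each $v\in X_c$: one unit atom at $(v,c)$ and $d_v-1$ unit atoms at $(v,c+1)$.

There are $m$ large atoms. Row $\tau$ is omitted by three of them and carries three unit atoms. Row $v$ is omitted by $d_v$ of them and carries $d_v$ unit atoms. Column $c$ is omitted by $2|\mathcal T|$ of them and carries $|\mathcal T|+q+(|\mathcal T|-q)$ unit atoms. All other rows and columns lie in every large atom and in no unit atom.

The family is therefore $m$-regular, and its atoms are connected, rational and orthogonal. By Lemma 3.2, its matrix $\mathbf M$ satisfies $\rho(\mathbf M)=m$ if and only if there is a schedule.

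*Schedules correspond to matchings.* Any two large atoms share a row, so a schedule places exactly one in each slot. The slot of $B(\tau,c)$ must be completed by two unit atoms in one of two ways:
$$\textit{on}:\ (v,c),\ (\tau,c+1)\qquad\text{or}\qquad\textit{off}:\ (v,c+1),\ (\tau,c).$$
A schedule exists exactly when these states can be chosen so that each position is used as many times as it has unit atoms.

Position $(\tau,c)$ is used once if $B(\tau,c)$ is off, and once if $B(\tau,c-1)$ is on. So the counts in row $\tau$ are correct exactly when the three large atoms of $\tau$ have the same state. Given this, the counts in row $v$ are correct exactly when precisely one triple through $v$ is on. Hence a schedule exists if and only if there is a perfect matching.

In that case, each middle block from Lemma 3.2 is rational and has either no zeros or exactly $b^2-(b-2)^2-2=4b-6$ zeros. ∎
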